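# Global Convergence for Implicit Samplers Trained with the Dual Invariant Statistical Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

The dual invariant statistical loss (dual-ISL) trains an implicit generator by making the ranks of its samples among $K$ data points uniform. The loss is convex in the model density, which has been offered as the reason it resists mode collapse. Gradient descent moves samples, however, and the loss is not convex in their positions. We prove that on the real line training succeeds nevertheless. For every data distribution, every $K$ and every atomless initialization, minibatch stochastic gradient descent on the generator's outputs, with sigmoid comparisons, drives the loss to zero almost surely. We need no moment condition, no warm start and no assumption that the iterates converge. The theorem covers the original $\ell^1$ loss with any prime batch size above $2K$, and two quadratic losses with any batch size. For one of the latter, $O(K^2\log K)$ distinct particles suffice, while order $K^2$ are necessary. We also find where this protection ends. With $L$ slices in general position in $\mathbb R^d$, $d\ge2$, the sliced loss has no spurious local minimum for any positive target density if and only if $L\le d$. When all slices are used, there are Gaussian mixtures for which collapse to a single point is a strict local minimum.

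## 1 Introduction

An implicit generative model produces samples by applying a map $f$ to latent noise. It is trained by moving those samples down the gradient of a discrepancy from the data. The basic question about any such discrepancy is whether the descent reaches the target, or can stall with some modes missing or wrongly weighted.

The invariant statistical loss of de Frutos, Olmos, Vázquez and Míguez [dFOVM24, dFVOM24] measures how far a histogram of ranks is from uniform. In [dFVOM25] the same authors introduce its dual form $d_K$ and prove that it is convex in the model density. They credit this convexity with the stable training and mode coverage that they observe on multimodal and heavy-tailed targets. Stein and de Frutos [SdF26] extend the construction to $f$-divergences and study its approximation and estimation errors. Convexity in the density does not settle the question above, because $d_K$ has non-optimal critical points as a function of the samples. We know of no convergence theorem for training with a loss of this family.

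In this work we prove one. Let $\mu_k$ be the law of a univariate generator after $k$ stochastic gradient steps on its outputs. Let $p$, with cdf $F$, be the data law as smoothed by the sigmoid comparisons. For **every** data law and **every** atomless $\mu_0$, almost surely
$$
d_K(\mu_k,p)\longrightarrow0,
\qquad
\limsup_{k\to\infty}\ \sup_x\big|\mu_k((-\infty,x])-F(x)\big|\le\frac{2\pi}{K}.
$$
Convexity alone cannot explain this. The sliced multivariate loss is just as convex, and we show that it can trap a generator at a single point as soon as there are more slices than dimensions.

For other losses that are convex in the measure, global guarantees are usually conditional. They assume that the flow converges [CB18, PPP26], or that a boundedness or gradient-dominance condition holds along it [AKSG19, KSC+26]. Unconditional results are known for some nonsmooth kernels, such as the geodesically convex distance kernel on the line [DSB+24] and the Coulomb kernel. For smoother Riesz kernels the guarantees of [CCCF26] are local. The absence of spurious minima is proved in [LKS26] for a kernel loss with optimized particle weights and finitely supported targets.

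The closest result is that of Lin and Rigollet [LR26]. They use an entropy inequality to prove global convergence, with a rate, for spectrally nonnegative kernels when the target is uniform and the initial law has an $L^p$ density. The rank transform makes every target uniform, and we use an analogue of their dissipation inequality. But the transform also gives the samples a mobility that depends on the data, so the entropy computation does not carry over. We replace it by an algebraic finiteness theorem for critical points and a bound on the mass exchanged between clusters. This argument also handles minibatch noise and finitely many particles.

## 2 The dual invariant statistical loss

We recall the definitions of [dFVOM25] and specify the training scheme.

### 2.1 Rank statistic and discrepancy

Fix $K\ge1$. Write $b_n(u)=\binom Kn u^n(1-u)^{K-n}$ and $b=(b_0,\dots,b_K)$, and let $U$ be the uniform pmf on $\{0,\dots,K\}$. Let $p$ be a positive density with cdf $F$. Among $K$ independent draws from $p$, the number that fall below a draw from $\mu$ has pmf
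$$
Q(\rho)=\int b\,d\rho,\qquad \rho=F_\#\mu .
$$
The dual-ISL discrepancy is $d_K(\mu,p)=\|Q(\rho)-U\|_1/(K+1)$. It vanishes exactly when $\rho$ has the first $K$ moments of the uniform law. We use the notation $Q(\rho)$ for every probability measure on the closed interval $[0,1]$. Atoms at $0$ and $1$ represent mass that has escaped to infinity.

We consider three losses on histograms:
$$
\ell_1(Q)=\|Q-U\|_1,\qquad
\ell_2(Q)=\tfrac12\|Q-U\|_2^2,\qquad
\ell_\Pi(Q)=\tfrac12(Q-U)^\top\Gamma^{-1}(Q-U),
$$
where $\Gamma_{nm}=\int_0^1b_nb_m$. The first is the original loss, and we set $\nabla\ell_1=\operatorname{sgn}(Q-U)$. The second is a multiple of the $\chi^2$ loss of [SdF26]. The third equals $\frac12\|\tilde q_K-1\|^2_{L^2}$, where $\tilde q_K$ is the dual-Bernstein approximation of the density ratio in [dFVOM25].

### 2.2 A surrogate for optimization

Let $\nu$ be an arbitrary data law on $\mathbb R$, and fix $\tau>0$. As in ISL training, comparisons are softened by the sigmoid $\varsigma(t)=(1+e^{-t/\tau})^{-1}$. Given data $\mathbf y=(y_1,\dots,y_K)$, let $h(x;\mathbf y)$ be the pmf of a sum of independent Bernoulli variables with means $\varsigma(x-y_j)$. For $\mathbf y\sim\nu^{\otimes K}$,
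$$
\mathbb E\,h(x;\mathbf y)=b(F(x)),\qquad F(x)=\int\varsigma(x-y)\,\nu(dy).
$$
The target $p=F'$ is therefore $\nu$ convolved with logistic noise of scale $\tau$. It is positive, and $p$ and $p'$ are bounded.

Let $\mu_k$ be the law of the output of the generator $f_k$. One training step is as follows.

1. Draw $B$ independent points $x$ from $\mu_k$. For each, draw fresh data $\mathbf y$ and a rank from $h(x;\mathbf y)$. Let $\widehat Q_k$ be the empirical pmf of these ranks.
2. Draw fresh data $\mathbf y$ and put $v_k(x)=\langle\nabla\ell(\widehat Q_k),\partial_xh(x;\mathbf y)\rangle$.
3. Set $f_{k+1}=f_k-\eta_k\,v_k\circ f_k$.

The scheme uses only samples. It can be run on a table of particles, or by appending one residual layer per step to any initial network. The fields $v_k$ are uniformly bounded and have a deterministic Lipschitz constant $\Lambda=\Lambda(K,\tau,\ell)$.

**Standing assumptions.** Either $\ell\in\{\ell_2,\ell_\Pi\}$ and $B\ge1$, or $\ell=\ell_1$ and $B$ is a prime larger than $2K$ (for example, $K=10$ and $B=997$). The step sizes are deterministic, with $0<\eta_k\le1/(2\Lambda)$, $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$.

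Let $G(Q)=\mathbb E\nabla\ell(\widehat Q)$, where $\widehat Q$ is the empirical pmf of $B$ draws from $Q$. For the quadratic losses, $G=\nabla\ell$. For $\ell_1$ we have $G_n(Q)=\psi(Q_n)$ where, with $j=\lceil B/(K+1)\rceil$,
$$
\psi(t)=2\,\mathbb P(\mathrm{Bin}(B,t)\ge j)-1,\qquad
\psi'(t)=2B\tbinom{B-1}{j-1}t^{j-1}(1-t)^{B-j}.
$$
Thus $\psi$ is a polynomial of degree exactly $B$, strictly increasing on $[0,1]$. In every case $G=\nabla\Psi$ for a polynomial *potential* $\Psi$. It is convex on $[0,1]^{K+1}$ and invariant under $n\mapsto K-n$. Put
$$
P_\rho=\sum_{n=0}^KG_n(Q(\rho))\,b_n .
$$
Given the past, the mean of $v_k$ is $(P_{\rho_k}\circ F)'$, where $\rho_k=F_\#\mu_k$.

## 3 Global convergence of dual-ISL training

### 3.1 Almost sure convergence

Samples that coincide receive the same update forever, so large initial atoms must be excluded. No other condition is needed.

**Theorem 3.1 (Global convergence).** There is $\alpha_0>0$, depending only on $K$, $B$ and $\ell$, with the following property. Let $\nu$ be any probability measure on $\mathbb R$ and let $\tau>0$. Suppose that $\mu_0$ has no atom of mass $\alpha_0$ or more. Then, almost surely,
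$$
\lim_{k\to\infty}d_K(\mu_k,p)=0
\qquad\text{and}\qquad
\limsup_{k\to\infty}\ \sup_x\big|\mu_k((-\infty,x])-F(x)\big|\le\frac{2\pi}K .
$$

*Proof.* See Appendix A.

In particular, every interval receives its target mass asymptotically, up to an error $4\pi/K$. This holds however far apart the modes are and however heavy the tails are.

**Remark 3.1.** The proof uses only that the fields $v_k$ are unbiased, uniformly bounded and uniformly Lipschitz. It also applies to the exact gradients $v_k=(P_{\rho_k}\circ F)'$, for any positive $C^1$ density with $p$ and $p'$ bounded. The escape from critical points therefore does not rely on noise.

**Remark 3.2.** Suppose that the latent variable is scalar with continuous cdf $F_Z$, and that $f_0$ is strictly increasing. Then every $f_k$ is strictly increasing, and $\limsup_k\|F\circ f_k-F_Z\|_\infty\le2\pi/K$. Training recovers the monotone transport map $F^{-1}\circ F_Z$ to this accuracy in quantile level, without the monotonicity penalty of [dFVOM25].

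### 3.2 Number of particles

Theorem 3.1 applies to $N>1/\alpha_0$ distinct particles of equal weight, and the limiting loss is exactly zero. For the projection loss we can locate the threshold up to a logarithm.

**Theorem 3.2 (Particle threshold).** There are absolute constants $c,C>0$ such that the following hold.

(i) If $\ell=\ell_\Pi$ and $N\ge CK^2\log(K+1)$, then $d_K(\mu_k,p)\to0$ almost surely, for every data law and every initial set of $N$ distinct, equally weighted particles.

(ii) If $N<cK^2$, then $d_K(\cdot,p)$ is bounded away from zero on all systems of $N$ equally weighted particles.

*Proof.* See Appendix A.

## 4 A Wright–Fisher view of $d_K$

Theorem 3.1 rests on two facts about the measures at which training could stall. Neither involves the target.

**Definition 4.1 (Spurious measures).** For a probability measure $\rho$ on $[0,1]$, put $Y_\rho(u)=u(1-u)P_\rho'(u)$. We call $\rho$ *spurious* if $Q(\rho)\ne U$ and $Y_\rho=0$ $\rho$-almost everywhere. A zero $t\in[0,1]$ of $Y_\rho$ is *repelling* if $Y_\rho'(t)<0$.

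For example, $\delta_{1/2}$ is spurious for every $K\ge2$.

### 4.1 Repelling atoms

The operator $P\mapsto(u(1-u)P')'$ generates a Wright–Fisher diffusion with uniform stationary law. On Bernstein coefficients it acts as the generator of a Moran chain. This relation is classical; compare [KM62, Der81]. Diffusing the samples in this way would flatten the rank histogram, so some atom of a spurious measure must be unstable. A count of zeros shows more: unless the instability is at infinity, an unstable atom must be heavy.

**Theorem 4.1 (Repelling atoms).**

(i) If $Q(\rho)\ne U$, then $\int Y_\rho'\,d\rho<0$. In particular, a spurious measure consists of at most $K+1$ atoms.

(ii) There is $\alpha_0=\alpha_0(K,B,\ell)>0$ such that every spurious measure has either an atom at a repelling endpoint, or an atom of mass at least $\alpha_0$ at a repelling point of $(0,1)$.

(iii) For $\ell_\Pi$ one can take $\alpha_0=c/(K^2\log(K+1))$, with $c>0$ absolute.

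*Proof.* See Appendix B.

This also describes the landscape of a network with a fixed architecture.

**Corollary 4.1 (Fixed networks).** Fix latent points $z_1,\dots,z_N$ with $N>1/\alpha_0$, and let $\theta\mapsto(f_\theta(z_i))_{i\le N}$ be $C^2$. Suppose that at some $\theta$ this map has rank $N$, and that $\Psi\big(\frac1N\sum_ib(F(f_\theta(z_i)))\big)$ has zero gradient and positive semidefinite Hessian. Then the empirical law of the outputs has $d_K=0$.

*Proof.* See Appendix B.

### 4.2 Finiteness

Instability rules out convergence to a spurious measure. It does not stop the iterates from drifting along a continuum of such measures, with each cluster expanding and contracting in turn. Conditional theorems avoid this difficulty by assuming convergence. The next result removes it.

**Theorem 4.2 (Finiteness).** For any masses $w_1,\dots,w_m>0$ with sum one, only finitely many measures $\sum_iw_i\delta_{u_i}$ are spurious.

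*Proof.* See Appendix B.

Moving mass between clusters costs loss, so their masses eventually freeze. Theorem 4.2 then leaves the iterates nowhere to drift. Its proof shows that the complex solutions of the critical equations form a bounded set. For $\ell_1$ this is done by reduction modulo $B$, which is why the batch size is taken to be prime.

## 5 Sliced multivariate dual-ISL

Let $p$ be a positive density on $\mathbb R^d$, and let $\sigma$ be a probability measure on unit vectors. Write $F_s$ for the cdf of $s^\top x$ under $p$, and set
$$
Q^s(\mu)=\int b(F_s(s^\top x))\,\mu(dx),\qquad
d_K^\sigma(\mu,p)=\frac1{K+1}\int\|Q^s(\mu)-U\|_1\,\sigma(ds).
$$
We call $\mu$ a *trap* if $d_K^\sigma(\mu,p)>0$ and $\mu$ minimizes the loss over some $W_\infty$ ball around it. No uniformly small change of the outputs can improve a trap, whatever the architecture. Directions are in *general position* if any $d$ or fewer of them are linearly independent.

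**Theorem 5.1 (Sharp threshold for slicing).** Let $K\ge1$.

(i) If $\sigma$ is uniform on $L\le d$ linearly independent directions, then no positive density $p$ admits a trap.

(ii) Let $d\ge2$. Let $\sigma$ be uniform either on $L\ge d+1$ directions in general position or on the whole sphere. Then there are smooth positive densities $p$, arbitrarily close in total variation to the standard Gaussian, for which $\delta_0$ is a trap and a strict local minimum. For the sphere, $p$ can be a finite Gaussian mixture.

(iii) Part (ii) also holds for the smooth loss $\int\Psi(Q^s(\mu))\,\sigma(ds)$, for each potential $\Psi$ of Section 2.2. For these losses, exact gradient descent on the outputs, with small non-summable steps, converges to $\delta_0$ from every $\mu_0$ supported near the origin.

*Proof.* See Appendix C.

For orthonormal directions the training dynamics decouple, and Theorem 3.1 applies to each projection. Stable spurious critical points have also been found for the sliced Wasserstein loss [SW27].

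## 6 Summary and concluding remarks

On the line, stochastic dual-ISL training of the generator's outputs converges globally, for every data law and from every atomless initialization. The reasons are the Wright–Fisher structure of the Bernstein basis and the algebraic rigidity of the critical points. The absence of traps extends to linearly independent slices and fails with $d+1$ slices in general position, although the loss remains convex in the density. It remains open which multivariate targets are free of traps when all slices are used, and whether the logarithm in Theorem 3.2 can be removed.

## References

[Akh65] N. I. Akhiezer. *The Classical Moment Problem.* Oliver & Boyd, 1965.

[AKSG19] M. Arbel, A. Korba, A. Salim, A. Gretton. Maximum mean discrepancy gradient flow. NeurIPS, 2019.

[Ber37] S. N. Bernstein. Sur les formules de quadrature de Cotes et Tchebycheff. *C. R. Acad. Sci. URSS* 14, 1937.

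[CB18] L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS, 2018.

[CCCF26] L. Chizat, M. Colombo, R. Colombo, X. Fernández-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977.

[Der81] M.-M. Derriennic. Sur l'approximation de fonctions intégrables sur [0,1] par des polynômes de Bernstein modifiés. *J. Approx. Theory* 31, 1981.

[dFOVM24] J. M. de Frutos, P. M. Olmos, M. A. Vázquez, J. Míguez. Training implicit generative models via an invariant statistical loss. AISTATS, 2024.

[dFVOM24] J. M. de Frutos, M. A. Vázquez, P. M. Olmos, J. Míguez. Robust training of implicit generative models for multivariate and heavy-tailed distributions with an invariant statistical loss. Preprint, 2024.

[dFVOM25] J. M. de Frutos, M. A. Vázquez, P. M. Olmos, J. Míguez. Explicit density approximation for neural implicit samplers using a Bernstein-based convex divergence. arXiv:2506.04700.

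[DSB+24] R. Duong, V. Stein, R. Beinert, J. Hertrich, G. Steidl. Wasserstein gradient flows of MMD functionals with distance kernel and Cauchy problems on quantile functions. Preprint, 2024.

[HST37] E. Hille, G. Szegő, J. D. Tamarkin. On some generalizations of a theorem of A. Markoff. *Duke Math. J.* 3, 1937.

[KM62] S. Karlin, J. McGregor. On a genetics model of Moran. *Proc. Cambridge Philos. Soc.* 58, 1962.

[KSC+26] S. S. Kang, L. Sharrock, X. Cheng, F.-X. Briol, Z. Chen. A gradient flow perspective on minimum MMD estimation. arXiv:2607.03871.

[LKS26] T. J. Logarajah, J. Knoblauch, L. Sharrock. On the optimisation landscape of overparameterised weighted MMD. arXiv:2610.19861.

[LR26] Z. Lin, P. Rigollet. Sharp convergence of Wasserstein gradient flows for spectrally nonnegative interaction energies. arXiv:2609.27008.

[PPP26] R. Petit, C. Poon, G. Peyré. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775.

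[Roc70] R. T. Rockafellar. *Convex Analysis.* Princeton University Press, 1970.

[SdF26] V. Stein, J. M. de Frutos. Approximating $f$-divergences with rank statistics. arXiv:2601.22784.

[SW27] Smooth and stable spurious critical points of the sliced-Wasserstein loss. arXiv:2612.44910.

## A Proofs of Section 3

This appendix derives Theorems 3.1 and 3.2 from Theorems 4.1 and 4.2, which are proved independently in Appendix B. Constants $C$ may change from line to line and do not depend on $k$.

### A.1 Proof of Theorem 3.1

Take $\alpha_0$ from Theorem 4.1. Let $\mathcal F_k$ be the history before step $k$. Write $Q_k=Q(\rho_k)$, $P_k=P_{\rho_k}$ and $\phi_k=P_k\circ F$, so that $\mathbb E[v_k(x)\mid\mathcal F_k]=\phi_k'(x)$. Set
$$
D_k=\int(\phi_k')^2\,d\mu_k=\int a\,(P_k')^2\,d\rho_k,\qquad a=(p\circ F^{-1})^2 .
$$
The function $a$ is continuous and positive on $(0,1)$.

**Step 1. Almost sure estimates.** The map $b\circ F$ has bounded first and second derivatives. Hence $Q_{k+1}-Q_k=-\eta_k\int(b\circ F)'v_k\,d\mu_k+O(\eta_k^2)$, and
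$$
\mathbb E[\Psi(Q_{k+1})\mid\mathcal F_k]\le\Psi(Q_k)-\eta_kD_k+C\eta_k^2 .
$$
Since $\Psi$ is bounded on the simplex, taking expectations and summing gives
$$
\sum_k\eta_kD_k<\infty\quad\text{almost surely.}\tag{1}
$$

Let $x_k(z)$, $0<z<1$, be the quantile function of $\mu_k$. Each map $\mathrm{id}-\eta_kv_k$ is an increasing homeomorphism, so $x_{k+1}(z)=x_k(z)-\eta_kv_k(x_k(z))$. For rationals $z<z'$ with $x_0(z)<x_0(z')$, let $s_k$ and $\bar s_k$ be the difference quotients of $v_k$ and $\phi_k'$ between $x_k(z)$ and $x_k(z')$. For every rational $z$ and every such pair, respectively, the series
$$
\sum_k\eta_k\big(v_k-\phi_k'\big)(x_k(z)),\qquad\sum_k\eta_k(s_k-\bar s_k)\tag{2}
$$
are $L^2$-bounded martingales, so they converge almost surely. From now on we fix an outcome for which (1) holds and all these countably many series converge.

**Step 2. Limit points.** By (1), $\liminf D_k=0$. Also $|D_{k+1}-D_k|\le C\eta_k$, because $\phi_k'(x)$ is bounded and Lipschitz in both $x$ and $Q_k$. Each descent of $D_k$ from above $2\delta$ to below $\delta$ therefore contributes at least $\delta^2/C$ to (1). It follows that $D_k\to0$.

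Probability measures on $[0,1]$ form a compact space under $W_1$, and $P_\rho$ depends continuously on $\rho$. If $\rho$ is a limit point of $(\rho_k)$, then $\int\chi\,a\,(P_\rho')^2d\rho=0$ for every continuous $0\le\chi\le1$ with compact support in $(0,1)$. So either $Q(\rho)=U$ or $\rho$ is spurious. Suppose, for a contradiction, that some limit point is spurious.

**Step 3. The whole sequence converges.** Among the spurious limit points choose one with the largest number of atoms,
$$
\rho^*=\sum_{i=1}^mw_i\delta_{u_i},\qquad u_1<\dots<u_m .
$$
For $i<m$ choose a compact interval $J_i\subset(u_i,u_{i+1})$ of positive length on which $P_{\rho^*}'$ has no zero. For small $\varepsilon>0$, the closed $W_1$ ball $\mathcal B$ of radius $\varepsilon$ around $\rho^*$ has four properties.

- (a) Every $\rho\in\mathcal B$ has $Q(\rho)\ne U$.
- (b) For some $c>0$, every $\rho\in\mathcal B$ has $a\,(P_\rho')^2\ge c$ on each $J_i$.
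- (c) Every $\rho\in\mathcal B$ charges each of the $m$ components of $[0,1]\setminus\bigcup J_i$.
- (d) The only spurious measure in $\mathcal B$ whose atoms have masses $w_1,\dots,w_m$ is $\rho^*$.

The first three are open conditions, and (d) follows from Theorem 4.2.

Let $\chi_i$ be a Lipschitz function equal to $1$ to the left of the middle third of $J_i$, and to $0$ to its right. One step moves $F(x)$ by at most $C\eta_k$. So for large $k$ only points of $J_i$ change their value of $\chi_i$. By (b), for large $k$ with $\rho_k\in\mathcal B$,
$$
\Big|\int\chi_i\,d\rho_{k+1}-\int\chi_i\,d\rho_k\Big|\le C\eta_k\,\rho_k(J_i)\le C\eta_kD_k .\tag{3}
$$

Assume that $\rho_k\not\to\rho^*$, and reduce $\varepsilon$ so that $\rho_k\notin\mathcal B$ infinitely often. Take $k_j\to\infty$ with $\rho_{k_j}\to\rho^*$, and let $l_j$ be the first exit time from $\mathcal B$ after $k_j$. Since $W_1(\rho_k,\rho_{k+1})\to0$, a subsequence of $\rho_{l_j}$ converges to some $\rho'$ with $W_1(\rho',\rho^*)=\varepsilon$.

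By Step 2 and (a), $\rho'$ is spurious, so it has at most $m$ atoms. By (c), it has exactly one in each component. Summing (3) over $k_j\le k<l_j$ and using (1) gives $\int\chi_i\,d\rho'=\int\chi_i\,d\rho^*$ for every $i$. The masses of $\rho'$ are thus $w_1,\dots,w_m$, contrary to (d). Hence $\rho_k\to\rho^*$.

**Step 4. A repelling atom cannot form.** Let $t$ be the repelling atom given by Theorem 4.1(ii), and write $P=P_{\rho^*}$. Quantile functions converge at continuity points of their limit. So there is an open interval $I$ of length $\rho^*(\{t\})$ such that $F(x_k(z))\to t$ for all $z\in I$.

Suppose that $t=1$, so that $P'(1)>0$. For rational $z\in I$ we have $x_k(z)\to+\infty$, and $\phi_k'(x_k(z))>0$ for all large $k$. Convergence of the first series in (2) then shows that $x_k(z)$ is bounded above, a contradiction. The case $t=0$ is symmetric.

Suppose that $0<t<1$, so that $P'(t)=0$, $P''(t)<0$ and $|I|\ge\alpha_0$. By the assumption on $\mu_0$, there are rationals $z<z'$ in $I$ with $x_0(z)<x_0(z')$. Both trajectories tend to $F^{-1}(t)$, so the positive gaps $\gamma_k=x_k(z')-x_k(z)$ tend to zero. By the mean value theorem, $\bar s_k\to a(t)P''(t)<0$. Since $|\eta_ks_k|\le\frac12$,
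$$
\log\frac{\gamma_{k+1}}{\gamma_k}=\log(1-\eta_ks_k)\ge-\eta_k\bar s_k-\eta_k(s_k-\bar s_k)-\Lambda^2\eta_k^2 .
$$
The first terms sum to $+\infty$, and the other two series converge. This contradicts $\gamma_k\to0$.

Every limit point therefore has $Q(\rho)=U$, and $d_K(\mu_k,p)\to0$.

**Step 5. The Kolmogorov–Smirnov bound.** Let $n=\lfloor K/2\rfloor$. We use the Chebyshev–Markov–Stieltjes inequality [Akh65, §2.5]: if $\rho$ has the moments of the uniform law up to order $2n$, then
$$
|\rho([0,t])-t|\le\min\Big\{\int_0^1S^2:\ \deg S\le n,\ S(t)=1\Big\}.
$$
The arcsine density on $[0,1]$ is at least $2/\pi$. Expanding in Chebyshev polynomials, with $2t-1=\cos\vartheta$, bounds the minimum by $\frac\pi2\big(\sum_{|j|\le n}\cos^2j\vartheta\big)^{-1}$. The Dirichlet kernel $\sum_{|j|\le n}\cos2j\vartheta$ is at least $-(2n+1)/2$, so the sum of squares is at least $(2n+1)/4\ge K/4$. Thus every limit point satisfies $\sup_t|\rho([0,t])-t|\le2\pi/K$. This supremum is weakly continuous in $\rho$, because the uniform cdf is Lipschitz. ∎

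### A.2 Proof of Theorem 3.2

Part (i) is Theorem 3.1 with the value of $\alpha_0$ in Theorem 4.1(iii). For (ii), if the infimum were zero, compactness would give $N$ equally weighted points of $[0,1]$ with the first $K$ moments of the uniform law. Bernstein [Ber37] proved that this requires $N\ge cK^2$. ∎

## B Proofs of Section 4

This appendix contains:

- the action of the Wright–Fisher operator on Bernstein coefficients;
- the proofs of Theorem 4.1 and Corollary 4.1;
- the proof of Theorem 4.2.

### B.1 The Moran generator

For $g=(g_0,\dots,g_K)$ put $\Delta g_n=g_{n+1}-g_n$ and $c_n=(n+1)(K-n)$, so that $c_{-1}=c_K=0$. Define the symmetric integer matrix $A$ by $(Ag)_n=c_n\Delta g_n-c_{n-1}\Delta g_{n-1}$. If $P=\sum g_nb_n$, then
$$
P'(u)=K\sum_{n=0}^{K-1}\tbinom{K-1}n\,\Delta g_n\,u^n(1-u)^{K-1-n}.\tag{4}
$$
Multiply by $u(1-u)$ and differentiate, using $K\binom{K-1}n=(K-n)\binom Kn=(n+1)\binom K{n+1}$. This gives
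$$
(u(1-u)P')'=\sum_nc_n\Delta g_n\,(b_n-b_{n+1})=\sum_n(Ag)_nb_n .
$$
Consequently, with $Q=Q(\rho)$,
$$
\int(u(1-u)P')'\,d\rho=-\sum_{n=0}^{K-1}c_n\,\Delta g_n\,\Delta Q_n .\tag{5}
$$

### B.2 Proof of Theorem 4.1

Write $P=P_\rho$, $Y=Y_\rho$ and $Q=Q(\rho)$.

**Part (i).** For $\ell_1$ and $\ell_2$, each $G_n(Q)$ is the same strictly increasing function of $Q_n$. So (5) is negative unless $Q=U$.

For $\ell_\Pi$, the definition of $\Gamma$ gives $\int_0^1b_n(1+P)\,du=Q_n$. Hence
$$
\int S\,d\rho=\int_0^1S\,(1+P)\,du\qquad(\deg S\le K).\tag{6}
$$
Taking $S=1$ shows that $P$ has mean zero, so $P$ is nonconstant when $Q\ne U$. Taking $S=Y'$ gives
$$
\int Y'd\rho=-\mathcal E(P)<0,\qquad\text{where }\ \mathcal E(S)=\int_0^1u(1-u)(S')^2du .\tag{7}
$$
In all cases $Y\not\equiv0$. Since $\deg Y\le K+1$, a spurious measure has at most $K+1$ atoms.

**Part (ii).** Let $\rho$ be spurious, with no mass at a repelling endpoint. Let $\alpha$ be the largest mass at a repelling point. All zeros of $Y$ below are taken in $[0,1]$.

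Two consecutive zeros cannot both be repelling. So each interior repelling zero $t$ is followed by a non-repelling zero $t^+$, and the intervals $[t,t^+]$ are disjoint. If a polynomial $S$ is nonpositive at all non-repelling zeros, then $S(t)\le\int_t^{t^+}|S'|$, and therefore
$$
\int S\,d\rho\le\alpha\int_0^1|S'|\,du .\tag{8}
$$
This applies to $S=-Y'$. We now construct a second such polynomial.

Suppose that $i$ of the non-repelling zeros are interior and $e$ are endpoints. Suppose that $j$ of these $i+e$ zeros are simple. At each simple one $Y$ crosses zero upward. Between two consecutive ones it must cross downward, either at an interior repelling zero or at a zero of multiplicity at least three. There are also $2-e$ repelling endpoints. Counting with multiplicity,
$$
K+1\ \ge\ j+2(i+e-j)+(j-1)+(2-e)\ =\ 2i+e+1 .
$$
Let $R$ be the product of the factors $(u-t)^2$ over the interior non-repelling zeros, and of $u$ or $1-u$ for each non-repelling endpoint. Normalize it so that $\int_0^1R=1$. Then $R\ge0$ on $[0,1]$, $\deg R\le K$, and (8) applies to $R$.

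Write $R=\sum r_nb_n$. By equivalence of norms, $\|r\|_2$ and $\int|R'|$ are at most some $C_K$. Now (8) gives
$$
1+\langle r,Q-U\rangle=\int R\,d\rho\le\alpha C_K .
$$
So either $\alpha\ge1/(2C_K)$ or $\|Q-U\|_2\ge1/(2C_K)$. The measures satisfying the second inequality form a compact set. By part (i) and continuity, $-\int Y'd\rho$ has a positive lower bound on this set. Also $\int|Y''|$ is uniformly bounded. Then (8) with $S=-Y'$ bounds $\alpha$ below by a positive constant that depends only on $K$, $B$ and $\ell$.

**Part (iii).** Here $C$ denotes absolute constants. The orthonormal Legendre polynomials $\lambda_j$ on $[0,1]$ satisfy $(u(1-u)\lambda_j')'=-j(j+1)\lambda_j$ and $\|\lambda_j'\|_\infty=j(j+1)\sqrt{2j+1}$. For $S=\sum_{j\le K}s_j\lambda_j$ we thus have $\mathcal E(S)=\sum j(j+1)s_j^2$. By Cauchy–Schwarz, $\|S'\|_\infty\le CK^2\mathcal E(S)^{1/2}$.

Use this bound within distance $1/(2K^2)$ of the endpoints, and Cauchy–Schwarz with the weight $u(1-u)$ elsewhere. We obtain
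$$
\int_0^1|S'|\le C\sqrt{\log(K+1)}\ \mathcal E(S)^{1/2}.\tag{9}
$$
The Legendre expansion also gives $\mathcal E(Y')\le K^2(K+1)^2\mathcal E(P)$. By (7), (8) and (9),
$$
\mathcal E(P)\le\alpha\int_0^1|Y''|\le C\alpha K^2\sqrt{\log(K+1)}\ \mathcal E(P)^{1/2}.
$$
Since $P$ has mean zero, a second use of (9) yields
$$
\|P\|_\infty\le\int_0^1|P'|\le C\alpha K^2\log(K+1).
$$
The $L^1$ Markov inequality [HST37] states that $\int_0^1|R'|\le CK^2\int_0^1|R|$ when $\deg R\le K$. By (6) and (8),
$$
1=\int R\,d\rho-\int_0^1RP\le\alpha\int_0^1|R'|+\|P\|_\infty\le C\alpha K^2\log(K+1).\qquad∎
$$

### B.3 Proof of Corollary 4.1

Let $J(x)=\Psi\big(\frac1N\sum_ib(F(x_i))\big)$. By the rank assumption, $\nabla J=0$ and $\nabla^2J\succeq0$ at $x_i=f_\theta(z_i)$. With $\rho=\frac1N\sum\delta_{F(x_i)}$ and $\phi=P_\rho\circ F$, we have $\partial_iJ=\phi'(x_i)/N$.

If $Q(\rho)\ne U$, then $\rho$ is spurious and has no atom at an endpoint. Theorem 4.1(ii) gives $i\ne j$ with $x_i=x_j$ and $\phi''(x_i)<0$. Moving these two points apart at equal speeds leaves the histogram unchanged to first order. The second derivative of $J$ in this direction is therefore $2\phi''(x_i)/N<0$, a contradiction. ∎

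### B.4 Proof of Theorem 4.2

Let $0\le s<K$. Over a field of characteristic zero or greater than $K$, let $V_s$ be the space of vectors indexed by $n=0,\dots,K$ that are polynomial in $n$ of degree at most $s$. Equivalently, $V_s=\ker\Delta^{s+1}$. Orthogonality refers to the bilinear form $\sum_n\xi_n\xi_n'$. The identity
$$
\sum_n\tbinom nj\,b_n(u)=\tbinom Kj\,u^j\tag{10}
$$
shows that, over $\mathbb C$, the polynomial $\sum g_nb_n$ has degree at most $s$ exactly when $g\in V_s$.

**Lemma B.1.** Let $\xi\in\mathbb C^{K+1}$ be orthogonal to $V_s$. Then $\xi=0$ in each of the following cases.

(a) $H\xi\in V_s$ for some real symmetric positive definite matrix $H$.

(b) $(\xi_n^B)_n\in V_s$ for some prime $B>2K$.

*Proof.* (a) The space $V_s$ is closed under conjugation, so $\bar\xi^\top H\xi=0$, and $\xi=0$.

(b) We first show that $V_s\cap V_s^\perp=0$ over any field of characteristic $B$. The matrix $A$ sends $(n^j)_n$ to $-j(j+1)(n^j)_n$ plus terms of lower degree. These $K+1$ eigenvalues are distinct modulo $B$, since
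$$
j(j+1)-i(i+1)=(j-i)(j+i+1)
$$
and both factors lie between $1$ and $2K$ for $0\le i<j\le K$. So $A$ has an eigenbasis whose first $s+1$ vectors span $V_s$. As $A$ is symmetric, this basis is orthogonal. As the form is nondegenerate, no basis vector is orthogonal to itself. The claim follows.

Now suppose that $\xi\ne0$. Extend the $B$-adic absolute value from $\mathbb Q$ to $\mathbb Q(\xi_0,\dots,\xi_K)$, and divide $\xi$ by an entry of largest absolute value. Reduction to the residue field gives a nonzero vector $\hat\xi$ in characteristic $B$. The hypotheses are homogeneous equations with integer coefficients, so $\hat\xi\perp V_s$ and $\Delta^{s+1}(\hat\xi^B)=0$. By the Frobenius identity, $(\Delta^{s+1}\hat\xi)^B=\Delta^{s+1}(\hat\xi^B)$ entrywise. Thus $\hat\xi\in V_s\cap V_s^\perp$, a contradiction. ∎

*Proof of Theorem 4.2.* There are finitely many ways to choose which atoms sit at $0$ and at $1$. Fix one, and let the remaining positions form a complex vector $u$. Define $Q(u)=\sum_iw_ib(u_i)$, including the endpoint atoms in the sum, and $P_u=\sum_nG_n(Q(u))b_n$. The spurious measures under consideration correspond to points of
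$$
\mathcal Z=\{u:\ P_u'\not\equiv0,\ \ P_u'(u_i)=0\text{ for every free }u_i\}.
$$
This set is constructible. By Chevalley's theorem its coordinate projections are constructible in $\mathbb C$, hence finite or cofinite. It therefore suffices to show that $\mathcal Z$ is bounded.

Suppose that $T=\max_i|u_i|\to\infty$ along a sequence in $\mathcal Z$. Passing to a subsequence, we may assume that $u_i/T\to\zeta_i$ for every $i$. Let $r\ge1$ be the number of distinct nonzero values among the $\zeta_i$. The nonzero polynomial $P_u'$ has $r$ distinct roots tending to infinity, so $r\le K-1$. Put $s=K-r$.

By (10), the moments $M_j=\sum_iw_iu_i^j$, $j\le K$, are fixed linear functions of $Q(u)$. For $j\ge1$ we have $M_j/T^j\to\sum_iw_i\zeta_i^j$. The weights are positive, so by Vandermonde's determinant these limits cannot vanish for all the $r$ consecutive exponents $j=s+1,\dots,K$. Hence $\|Q(u)\|\ge cT^{s+1}$ for some $c>0$, whereas $|M_j|\le T^s$ for $j\le s$. Along a further subsequence $Q(u)/\|Q(u)\|\to\xi\ne0$, and (10) gives $\xi\perp V_s$.

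For a quadratic loss with Hessian $H$, we have $G(Q(u))/\|Q(u)\|\to g=H\xi$. For $\ell_1$, we have $G(Q(u))/\|Q(u)\|^B\to g$, a nonzero multiple of $(\xi_n^B)_n$, because $\psi$ has degree exactly $B$. In either case a rescaling of $P_u'$ converges to $(\sum g_nb_n)'$.

Divide this rescaled polynomial, in the variable $t$, by the $r$ factors $1-t/u_i$ belonging to the distinct large roots. Each factor tends to $1$, so the limit is unchanged, and the quotients have degree at most $K-1-r$. Thus $\sum g_nb_n$ has degree at most $s$, that is, $g\in V_s$. Lemma B.1 gives $\xi=0$, a contradiction. ∎

## C Proofs of Section 5

### C.1 Proof of Theorem 5.1(i)

By linear independence, samples can be displaced so that only one projection changes. A trap therefore gives a univariate trap in any slice with positive loss. We may assume that $d=1$.

Let $\mu$ be a trap, and put $\rho=F_\#\mu$ and $Q=Q(\rho)$. The histograms $Q'$ of the laws in a small $W_\infty$ ball around $\mu$ form a convex set on which $Q$ minimizes $\ell_1$. By the optimality condition for a finite convex function [Roc70, Theorem 27.4], some $g\in\partial\ell_1(Q)$ satisfies $\langle g,Q'-Q\rangle\ge0$ on this set. The vector $g$ takes both values $\pm1$, so $P=\sum g_nb_n$ is nonconstant.

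For each small rational $t$ we have $P(F(x+t))\ge P(F(x))$ for $\mu$-almost every $x$. Otherwise, translating the exceptional set by $t$ would violate the optimality condition. So $\rho=\sum_{i=1}^mw_i\delta_{u_i}$, where the $u_i$ are distinct local minima of $P$ in $(0,1)$. In particular, $P'$ has at least $2m-1$ zeros in $(0,1)$.

At local minima the integrand in (5) is nonnegative. Every product $\Delta g_n\Delta Q_n$ is also nonnegative, because subgradients of $|\cdot|$ are monotone. Hence all these products vanish. Next,
$$
b_{n+1}(u)-b_n(u)=\tbinom{K+1}{n+1}u^n(1-u)^{K-1-n}\Big(u-\frac{n+1}{K+1}\Big).
$$
So $\Delta Q_n$ is a positive multiple of the value at $y=n$ of
$$
\sum_{i=1}^mw_i(1-u_i)^{K-1}\Big(u_i-\frac{y+1}{K+1}\Big)\Big(\frac{u_i}{1-u_i}\Big)^y .
$$
By Rolle's theorem and induction, a sum of $m$ distinct exponentials with nonzero affine coefficients has at most $2m-1$ real zeros. Thus at most $2m-1$ of the $\Delta g_n$ are nonzero. Descartes' rule, applied to (4) in the variable $u/(1-u)$, now allows $P'$ at most $2m-2$ zeros in $(0,1)$. This is a contradiction. ∎

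### C.2 Proof of Theorem 5.1(ii) and (iii)

Let $\Psi$ be $\ell_1$ or one of the potentials, and put $\mathcal L(\mu)=\int\Psi(Q^s(\mu))\,\sigma(ds)$. Write $\gamma$ for the standard Gaussian density on $\mathbb R^d$ and $\Phi$ for the standard normal cdf.

**A criterion.** Define $P^u=\sum_n\partial_n\Psi(b(u))\,b_n$ and $\kappa(u)=(P^u)'(u)$. Symmetry gives $\kappa(1-u)=-\kappa(u)$. On a small interval $(\frac12,\frac12+\varepsilon_0)$, the function $\Psi(b(u))$ is a polynomial with derivative $\kappa$. This polynomial is nonconstant in each case:

- For $\ell_1$, the signs of the $b_n(u)-\frac1{K+1}$ are constant on the interval and are not all equal.
- For the quadratic losses, the polynomial is unbounded on $\mathbb R$.
- For the potential of $\ell_1$, strict convexity and symmetry give $\Psi(b(0))>\Psi(b(\frac12))$.

After reducing $\varepsilon_0$, the bounded function $\kappa$ is therefore continuous and nonzero for $0<|u-\frac12|<\varepsilon_0$.

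Given $p$, let $u_s=F_s(0)$ and $\phi(x)=\int P^{u_s}(F_s(s^\top x))\,\sigma(ds)$. Convexity of $\Psi$ gives
$$
\mathcal L(\mu)-\mathcal L(\delta_0)\ge\int(\phi-\phi(0))\,d\mu .
$$
Moreover,
$$
\nabla\phi(0)=\int\kappa(u_s)F_s'(0)\,s\,\sigma(ds),
$$
$$
\nabla^2\phi(0)=\int\Big[(P^{u_s})''(u_s)F_s'(0)^2+\kappa(u_s)F_s''(0)\Big]ss^\top\sigma(ds).\tag{11}
$$
For (ii) it suffices to arrange that $\nabla\phi(0)=0$, that $\nabla^2\phi(0)\succ0$, and that $u_s\ne\frac12$ on a set of positive measure. The last condition gives $d_K^\sigma(\delta_0,p)>0$, since $b(u)\ne U$ for $u\ne\frac12$.

**Finitely many directions.** Each direction is a linear combination of the others, so there is a relation $\sum_l\beta_ls_l=0$ with all $\beta_l\ne0$. Replacing $s_l$ by $-s_l$ does not change the loss. After such changes and a rescaling, we may assume that every $\beta_l>\Phi'(0)$.

The hyperplanes $s_l^\perp$ are distinct. Choose disjoint small closed cylinders, the $l$th centered on $s_l^\perp$, with axis $s_l$, and missing the other hyperplanes. Put
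$$
p(x)=\gamma(x)+\sum_l\omega_l\big(x-(s_l^\top x)s_l\big)\,\zeta_l'(s_l^\top x).
$$
Here $\omega_l$ is a fixed smooth probability density on $s_l^\perp$, the function $\zeta_l$ is smooth with compact support, and the $l$th term is supported in the $l$th cylinder. Each term has total mass zero and lies on one side of every other hyperplane. Hence $F_{s_l}=\Phi+\zeta_l$ near $0$.

Take $u$ slightly above $\frac12$ and then $M$ large. We require
$$
\zeta_l(0)=u-\tfrac12,\qquad\zeta_l'(0)=\beta_l-\Phi'(0),\qquad\zeta_l''(0)=M\kappa(u).
$$
To achieve this, start with a nonnegative spike for $\zeta_l'$ that has the prescribed value and slope at $0$ and arbitrarily small area. Then add small multiples of two fixed bumps, one on each side of $0$, to set $\zeta_l(0)$ and make $\int\zeta_l'=0$. For $u$ close to $\frac12$, the resulting $p$ is positive and arbitrarily close to $\gamma$ in $L^1$.

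Now $\nabla\phi(0)=L^{-1}\kappa(u)\sum_l\beta_ls_l=0$. The bracket in (11) equals $M\kappa(u)^2+O(1)$, and the directions span $\mathbb R^d$. So $\nabla^2\phi(0)\succ0$ for large $M$.

**The whole sphere.** Let $e_0,\dots,e_d$ be the vertices of a large regular simplex centered at the origin. Its symmetry group $\mathcal G$ acts irreducibly on $\mathbb R^d$. Let $\gamma_y$ be the equal mixture of the laws $\mathcal N(Oy,I)$, $O\in\mathcal G$. For $0<\varepsilon<\varepsilon_0$, put $p_0=(1-\varepsilon)\gamma+\varepsilon\gamma_{e_0}$. Its projected cdfs at zero are
$$
u_s^0=\frac{1-\varepsilon}2+\frac\varepsilon{d+1}\sum_{i=0}^d\Phi(-s^\top e_i).
$$
At $s=e_0/|e_0|$ the average of the terms $\Phi(-s^\top e_i)$ is close to $d/(d+1)\ne\frac12$. By analyticity, $0<|u_s^0-\frac12|<\varepsilon_0$ for almost every $s$. Hence $\kappa(u_s^0)$ is odd in $s$, invariant under $\mathcal G$, and nonzero almost everywhere. Define
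$$
I(y)=\int\kappa(u_s^0)\,\Phi''(-s^\top y)\,\sigma(ds).
$$
All odd Taylor coefficients of $\Phi''$ are nonzero. If $I$ vanished identically, then $\kappa(u_s^0)$ would be orthogonal to all odd polynomials. Being odd, it would be orthogonal to all polynomials, which is impossible. Since $I$ is odd, there is $y$ with $I(y)>0$.

For $0<r<1$, take the finite Gaussian mixture
$$
p(x)=(1-r)\,p_0(x)+r\cdot r^{-d}\gamma_y(x/r).
$$
The corresponding $\phi$ is $\mathcal G$-invariant. By irreducibility, $\nabla\phi(0)=0$ and $\nabla^2\phi(0)$ is a multiple of the identity. As $r\to0$, uniformly in $s$, we have $u_s\to u_s^0$, $F_s'(0)=O(1)$ and
$$
rF_s''(0)\to\frac1{|\mathcal G|}\sum_{O\in\mathcal G}\Phi''(-s^\top Oy).
$$
By (11), dominated convergence and invariance, $r\operatorname{tr}\nabla^2\phi(0)\to I(y)>0$. The criterion therefore holds for small $r$. The total variation distance from $p$ to $\gamma$ is at most $\varepsilon+r$.

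**Attraction.** Let $\Psi$ be one of the polynomial potentials. Exact gradient descent is $f\mapsto f-\eta_k\nabla\phi_\mu\circ f$, where $\mu$ is the output law of $f$ and
$$
\phi_\mu(x)=\int\big\langle\nabla\Psi(Q^s(\mu)),\,b(F_s(s^\top x))\big\rangle\,\sigma(ds).
$$
For the targets above, Taylor expansion at $f=0$ gives, in the supremum norm,
$$
\nabla\phi_\mu\circ f=Hf+H'\,\mathbb Ef+O(\|f\|_\infty^2).
$$
Here $H=\nabla^2\phi(0)\succ0$, and by convexity of $\Psi$,
$$
H'=\int F_s'(0)^2\,\big\langle b'(u_s),\nabla^2\Psi(b(u_s))\,b'(u_s)\big\rangle\,ss^\top\sigma(ds)\succeq0 .
$$
To first order, a step multiplies $\mathbb Ef$ by $I-\eta_k(H+H')$ and $f-\mathbb Ef$ by $I-\eta_kH$. So for small $f$ and small steps, the norm $|\mathbb Ef|+\|f-\mathbb Ef\|_\infty$ is multiplied by at most $1-c\eta_k$, for some $c>0$. Since $\sum\eta_k=\infty$, the outputs converge uniformly to $0$. ∎

## D Limitations

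Theorem 3.1 concerns gradient steps on the outputs of a univariate generator. For the weights of a fixed network we prove only the landscape statement of Corollary 4.1. Our surrogate is also not identical to that of [dFVOM25]. It replaces their kernel-smoothed histogram by Bernoulli ranks, and it uses independent data for the histogram and for the derivative. Its target is the data law smoothed at the arbitrary scale $\tau$.

We give no convergence rate. No rate can be uniform in the target, since the gradient is exponentially small at distances from the data much larger than $\tau$. We do not know whether the prime batch size is necessary for $\ell_1$. Theorem 5.1 shows that multivariate traps exist, but not how often standard initializations reach them.
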